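# Randomly Initialized EM Is Minimax Optimal for the Generalized Procrustes Problem: A Gram-Matrix Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

In the generalized orthogonal Procrustes problem, a cloud of $m$ points in $\mathbb R^d$ is observed $n$ times, each time after an unknown orthogonal transformation and with Gaussian noise. We study expectation-maximization (EM) from a random start, for fixed $d$ and any fixed upper bound on the signal-to-noise ratio. When $n\gtrsim m$, we prove that with high probability the Gram matrix of the $t$-th iterate has error $O(\sqrt{m/n}+\log n/t)$ for all $t$. The first term is minimax optimal. No assumption is made on the rank, conditioning or eigenvalue gaps of the cloud, and the algorithm uses no sample splitting, added noise or spectral initialization. When the cloud is nondegenerate at the statistical resolution, the iterates also converge linearly to the global maximum likelihood estimator. For $d=1$ the model is the symmetric two-component Gaussian mixture, and our result removes the logarithmic factors from the sample size and the error in the guarantee of Wu and Zhou.

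## 1 Introduction

In Procrustes analysis, noisy copies of a point cloud are aligned to a common template and then averaged. When the noise is comparable to the signal, individual alignments cannot be recovered (Pumir et al., 2021). EM addresses this by averaging each copy over the posterior distribution of its alignment. The likelihood is not concave, however, and its monotone increase says little about where the iteration goes or how long it takes.

For $d=1$, the hidden transformation is a sign. Population EM then converges from almost every start (Xu et al., 2016; Daskalakis et al., 2017). Wu and Zhou (2021) proved that sample EM from a small random start attains the minimax rate up to logarithmic factors, with no separation between the components. To our knowledge, no iteration bound from a random start was known for any $d\ge2$. In that case the cloud can have singular values of very different sizes, and the iteration can pass several degenerate saddle points on different time scales.

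We settle this question for every fixed $d$, with no logarithmic loss in the statistical error. With unit noise variance and a signal $X_*$ of bounded norm, the iterates satisfy
$$
\|X_tX_t^\top-X_*X_*^\top\|_F\lesssim\sqrt{\frac mn}+\frac{\log n}{t}\qquad\text{for all }t\ge1 .
$$
Thus $O(\sqrt{n/m}\,\log n)$ iterations give a minimax-optimal estimate.

A description of the likelihood landscape would not imply this bound. Gradient methods can take exponential time even when every saddle point is strict (Du et al., 2017). We therefore control the trajectory itself. Concavity in the Gram matrix locates the points at which EM moves slowly. We then show that two nearby random starts are unlikely both to linger at such points, which forces the set of lingering starts to have small volume. The main difficulty is that large components of the cloud contract perturbations rapidly while small components are still being learned. We prove that the directions needed for a later escape avoid this contraction.

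## 2 Related work

**Procrustes estimation and orbit recovery.** Pumir et al. (2021) obtain the rate $\sqrt{m/n}$ with a spectral estimator of the Gram matrix, and Ling (2023) analyzes hard alignment at high signal-to-noise ratio. Fan et al. (2023) study likelihood landscapes for finite groups and view EM as a gradient method. Fan et al. (2024, Example 2.14) show that the population Procrustes landscape in three dimensions is benign at sufficiently high noise. Balanov et al. (2025) study EM for multi-reference alignment at low signal-to-noise ratio.

**EM for two Gaussians.** Besides the works above, Balakrishnan et al. (2017) give local guarantees, and Dwivedi et al. (2020) establish slow rates at zero separation. The closest result to ours is that of Wu and Zhou (2021). It also assumes a bounded signal, requires $n\ge m\,\mathrm{polylog}(m)$, and gives parameter error $(m/n)^{1/4}\,\mathrm{polylog}(n)$.

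**Saddle points and random starts.** Lee et al. (2019) prove that gradient methods avoid strict saddle points almost surely, without a rate. Rates for particular models use leave-one-out arguments (Chen et al., 2019) or small initialization (Stöger and Soltanolkotabi, 2021). The idea of comparing two nearby trajectories comes from the analysis of perturbed gradient descent by Jin et al. (2017). We combine it with classical invariant cones. Our perturbation occurs only in the proof, and only at time zero.

## 3 Formulation

**The Procrustes model.** Let $m\ge d\ge1$ and $X_*\in\mathbb R^{m\times d}$. We observe
$$
Y_i=X_*O_i+Z_i,\qquad i=1,\dots,n,
$$
where the $O_i$ are Haar distributed on $O(d)$, the $Z_i$ have standard Gaussian entries, and all are independent. A general known noise level reduces to this case by scaling. We write $|\cdot|$ for the Frobenius norm and $\|\cdot\|$ for the operator norm. The identifiable parameter is $G_*=X_*X_*^\top$, and we measure errors by
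$$
e(X)=|XX^\top-G_*|,\qquad \operatorname{dist}(X,X')=\min_{O\in O(d)}|X-X'O|.
$$

**The likelihood and the EM map.** Let $\Phi(A)=\log\int_{O(d)}\exp\langle A,O\rangle\,dO$. Then $\Phi(A)=\varphi(A^\top A)$ with $\varphi(S)=\log{}_0F_1(d/2;S/4)$ (Muirhead, 1982, Theorem 7.4.1). Relative to the standard Gaussian law, an observation with Gram parameter $G$ has density
$$
p_G(Y)=\exp\{-\tfrac12\operatorname{tr}G+\varphi(Y^\top GY)\}.
$$
Put $L_n(X)=\frac1n\sum_i\log p_{XX^\top}(Y_i)$. The posterior mean of $O_i$ is $\nabla\Phi(X^\top Y_i)$, so EM iterates $X_{t+1}=M(X_t)$, where
$$
M(X)=\frac1n\sum_iY_i\nabla\Phi(X^\top Y_i)^\top=X+\nabla L_n(X)=T_n(XX^\top)X,
$$
$$
T_n(G)=\frac2n\sum_iY_i\nabla\varphi(Y_i^\top GY_i)Y_i^\top .
$$
We write $T=\mathbb ET_n$, and $J(X)=I+\nabla^2L_n(X)$ for the Jacobian of $M$. These objects are unchanged when each $Y_i$ is multiplied on the right by an orthogonal matrix. We may therefore take $Y_i=X_*+Z_i$.

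**Standing assumptions.** Fix $R_0\ge1$ and assume $|X_*|\le R_0$. All constants depend only on $d$ and $R_0$. For $\delta\in(0,1/2)$, set
$$
\varepsilon=\sqrt{\frac{m+\log(1/\delta)}{n}},\qquad \Lambda=\log\frac n\delta .
$$
We assume $n\ge C(m+\log(1/\delta))$ for a sufficiently large $C$. The start $X_0$ is independent of the data and uniform on $\{|X|\le\rho\}$, for any $\rho\in[1/n,R_0]$. Finally, let $\mathbb B=\{|X|\le R\}$ with $R^2=d(d+R_0^2+1)$.

## 4 Theoretical analysis

### 4.1 Stationary points and the Gram matrix

We begin with two properties of the model, proved in Appendix A.

**Lemma 1 (Concavity in the Gram matrix).** *The function $\varphi$ is concave on the positive-semidefinite cone.*

**Lemma 2 (The gradient controls the error on the current span).** *Let $X\in\mathbb B$ and $G=XX^\top$, and let $P$ project onto the column space of $X$. Then*
$$
|(T(G)-I)P|\ge c\,|(G_*-G)P|.
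$$

In particular, a population stationary point keeps some eigencomponents of $G_*$ exactly and omits the others. The constant does not deteriorate when $X$ or $X_*$ is nearly singular.

### 4.2 The time spent near saddle points

The sample likelihood gives a monotone proxy for the error.

**Lemma 3 (Sample estimates).** *With probability at least $1-\delta/2$, the map $M$ takes values in $\mathbb B$, its Jacobian is $C\sqrt n$-Lipschitz, and the following hold for all $X\in\mathbb B$.*

*(i) $\|J(X)-\mathbb EJ(X)\|+\|T_n(XX^\top)-T(XX^\top)\|\le C\varepsilon$, and $J(X)\succeq cI$.*

*(ii) For a suitable constant $C_0$, the quantity $E(X)=\{L_n(X_*)-L_n(X)+C_0\varepsilon^2\}^{1/2}$ is well defined and satisfies*
$$
E(X)\asymp e(X)+\varepsilon,\qquad E(X)^2-E(M(X))^2\ge\tfrac12|M(X)-X|^2. \tag{1}
$$

Appendix B gives the proof. From now on we fix data with these properties and write
$$
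E_t=E(X_t),\qquad \tau_t=\sum_{s<t}E_s .
$$
At error scale $\mu$, the natural unit of time is $N=\lceil1/\mu\rceil$ steps, and $\tau_t$ counts time in these units. Given a constant $\eta>0$, call $X\in\mathbb B$ *$\mu$-slow* if
$$
\mu\le E(X)<2\mu\quad\text{and}\quad|\nabla L_n(X)|\le\eta\mu^{3/2}.
$$

**Proposition 1 (Long delays are unlikely).** *There are constants $\eta,A_0,C_*$ with the following property. Let $\mu\ge A_0\varepsilon$, and let $t_0\ge0$ and $b\ge\Lambda$ be integers. Let $\mathcal S(\mu,t_0,b)$ be the set of starts $|X_0|\le\rho$ for which $\tau_{t_0}\le b$ and $X_t$ is $\mu$-slow throughout $t_0\le t\le t_0+C_*bN$. Then*
$$
\mathbb P\{X_0\in\mathcal S(\mu,t_0,b)\}\le C\exp(-2b).
$$

*Proof sketch.* Along slow points, products of $N$ Jacobians have a common spectral gap above one. Their expanding directions lose at most a factor $\exp(Cb)$ when traced back to time zero. A tiny Gaussian change of the start is therefore amplified with high probability, and the two trajectories cannot both remain slow. By Cauchy–Schwarz, a set that rarely contains both starts is small. Appendices C and D.1 give the complete proof.

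### 4.3 Convergence from a random start

**Theorem 1 (Global rate of EM).** *Under the standing assumptions, with probability at least $1-\delta$,*
$$
|X_tX_t^\top-G_*|\le C\left(\sqrt{\frac{m+\log(1/\delta)}n}+\frac{\log(n/\delta)}t\right)\qquad\text{for all }t\ge1 .
$$

*Proof sketch.* Slow points exist only at scales comparable to an eigenvalue of $G_*$. Every other dyadic scale adds a constant to $\tau_t$. At each of the boundedly many remaining scales, Proposition 1 shows that $\tau_t+\Lambda$ grows by at most a constant factor. Hence $tE_t\le\tau_t\le C\Lambda$ until the statistical error is reached. Appendix D.2 gives the complete proof.

### 4.4 Optimality and the maximum likelihood estimator

The Powers–Størmer inequality gives $\operatorname{dist}(X,X_*)^2\le\sqrt{2d}\,e(X)$. For fixed $\delta$, Theorem 1 therefore yields Gram error $O(\sqrt{m/n})$ and Procrustes error $O((m/n)^{1/4})$ once $t\ge\sqrt{n/m}\,\log n$. A standard testing argument shows that neither rate can be improved.

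**Proposition 2 (Minimax lower bound).** *Let $n\ge m$. For any estimator of $G_*$, there is a signal with $|X_*|\le1$ for which the Frobenius error is at least $c\sqrt{m/n}$ with probability at least $c$. The same holds for estimating $X_*$, with Procrustes error $c(m/n)^{1/4}$.*

For a nondegenerate cloud, EM also solves the likelihood problem to any accuracy.

**Proposition 3 (Linear convergence).** *Suppose the $d$-th largest eigenvalue $\gamma$ of $G_*$ is at least $C\varepsilon$. On the event of Theorem 1, $L_n$ has a unique global maximizer $\widehat X$ up to $O(d)$, and*
$$
\operatorname{dist}(X_t,\widehat X)^2\le C\gamma(1-c\gamma)^{t-t_*}\qquad\text{for }t\ge t_*=\lceil C\Lambda/\gamma\rceil .
$$

Both propositions are proved in Appendix E.

## 5 Discussion

**Limitations.** The constants depend on $d$ and $R_0$, and we do not track this dependence. The results are uniform as the signal vanishes, but not as the noise vanishes. The noise is isotropic with known variance. Reflections are essential, since the likelihood for $SO(3)$ can have spurious local maxima (Fan et al., 2024).

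**Perspectives.** Each escape in our proof can multiply the elapsed time by a constant. Whether the true dependence on $d$ is polynomial remains open.

**Conclusion.** In each fixed ambient dimension, unmodified EM from a random start attains the minimax rate over bounded point clouds. It needs a sample size linear in the number of points and no separation condition.

## A From concavity to the population estimates

### A.1 Regularity and reduction of dimension

Each derivative of $\Phi$ of positive order is a cumulant of a bounded random matrix, and so is bounded. The tilted law of $O$ has density at least $\exp(-2\sqrt d|A|)$, whence
$$
\nabla^2\Phi(A)\succeq d^{-1}\exp(-2\sqrt d|A|)\,I. \tag{2}
$$
Put $f(s)=\Phi(\operatorname{diag}s)$ and $q(\lambda)=\varphi(\operatorname{diag}\lambda)$. Since $f$ is even in each coordinate,
$$
(\partial_iq)(s_1^2,\dots,s_d^2)=\tfrac12\int_0^1(\partial_i^2f)(s_1,\dots,ts_i,\dots,s_d)\,dt .
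$$
The right side is positive, bounded and even in each coordinate, with bounded derivatives. Repeating the argument bounds $\partial_i\partial_jq$.

The eigenvalues of $\nabla\varphi$ are the $\partial_iq$. In an eigenbasis, the coefficients of $\nabla^2\varphi$ are $\partial_i\partial_jq$ and $(\partial_iq-\partial_jq)/(\lambda_i-\lambda_j)$ (Lewis and Sendov, 2001). The latter are bounded because $q$ is symmetric. Thus $\nabla\varphi\succ0$, and $\nabla\varphi$ and $\nabla^2\varphi$ are bounded on the cone.

The function $\exp\varphi$ is entire and at least one on the cone. For complex symmetric $S$, writing $S=A^\top A$ with $|A|^2\le C|S|$ bounds its modulus by $\exp(C|S|^{1/2})$. Cauchy's estimates therefore allow differentiation under Gaussian expectations. In particular,
$$
\ell(G;\Gamma)=-\tfrac12\operatorname{tr}G+\mathbb E[p_\Gamma(Z)\varphi(Z^\top GZ)]
$$
is smooth on pairs of positive-semidefinite matrices of any rank. Set
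$$
\bar J(X;\Gamma)=I+\nabla_X^2\ell(XX^\top;\Gamma).
$$
Call $\Gamma$ *admissible* if it is the Gram matrix of an element of $\mathbb B$. Then $\ell(\cdot;\Gamma)$ is the population log-likelihood with truth $\Gamma$. In particular, $\mathbb EJ(X)=\bar J(X;G_*)$.

Every population estimate below involves boundedly many matrices of rank $O(d)$. Projecting $Z$ onto the span of their columns reduces it to $m=O(d)$. Smoothness and compactness thus give constants independent of $m$. For example, (2) gives $\bar J(X;\Gamma)\succeq cI$ for $X\in\mathbb B$ and admissible $\Gamma$.

### A.2 Proof of Lemma 1

We use the Laguerre form of an integral of Kaneko (1993), and derive it to fix the parameters. Log-concavity of such ensembles on the ordered chamber is also used by Baslingker and Krishnapur (2024). Define
$$
Q_k(\lambda)=\int_{\mathbb R_+^k}\prod_{a\le k}\prod_{i\le d}(x_a+\lambda_i)\prod_{a<b}(x_a-x_b)^4\exp\Big(-\sum_ax_a\Big)\,dx .
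$$
The integrand is symmetric in $x$. It is jointly log-concave in $(x,\lambda)$ on the convex set $\{0<x_1<\dots<x_k,\ \lambda\ge0\}$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $Q_k$ is log-concave on $\mathbb R_+^d$.

Take distinct positive $\lambda_i$ and integrate by parts against the vector field $(x_a/(x_a+\lambda_i))_a$. Write $\langle\cdot\rangle$ for integration against the integrand of $Q_k$. The boundary terms vanish, leaving
$$
\Big\langle\sum_a\frac{1-x_a}{x_a+\lambda_i}+\sum_{j\ne i}\sum_a\frac{x_a}{(x_a+\lambda_i)(x_a+\lambda_j)}+\sum_{a\ne b}\frac{2\lambda_i}{(x_a+\lambda_i)(x_b+\lambda_i)}\Big\rangle=0 .
$$
By partial fractions, this is
$$
2\lambda_i\partial_i^2Q_k+(1+\lambda_i)\partial_iQ_k+\sum_{j\ne i}\frac{\lambda_i\partial_iQ_k-\lambda_j\partial_jQ_k}{\lambda_i-\lambda_j}=kQ_k .
$$
By Muirhead (1982, Theorem 7.5.6), ${}_1F_1(a;d/2;y)$ is the unique symmetric function, analytic at zero with value one there, that solves
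$$
y_i\partial_i^2F+(\tfrac12-y_i)\partial_iF+\tfrac12\sum_{j\ne i}\frac{y_i\partial_iF-y_j\partial_jF}{y_i-y_j}=aF,\qquad i\le d .
$$
Hence $Q_k(\lambda)/Q_k(0)={}_1F_1(-k;d/2;-\lambda/2)$.

Now put $\lambda=s/(2k)$ with $s\ge0$. The term indexed by a partition $\nu$ in the zonal series equals the corresponding nonnegative term of ${}_0F_1(d/2;s/4)$, multiplied by
$$
\prod_{(i,j)\in\nu}\Big(1+\frac{(i-1)/2-(j-1)}k\Big).
$$
This factor vanishes if $\nu_1>k$, always lies in $[0,(1+d)^{|\nu|}]$, and tends to one. Dominated convergence gives $Q_k(s/(2k))/Q_k(0)\to\exp q(s)$, so $q$ is concave. A symmetric concave function of the eigenvalues is concave in the matrix (Davis, 1957). ∎

### A.3 Information estimates

For admissible $G$ and $\Gamma$,
$$
\ell(\Gamma;\Gamma)-\ell(G;\Gamma)=\mathrm{KL}(p_\Gamma\|p_G)\asymp|G-\Gamma|^2. \tag{3}
$$
For the upper bound, use $\mathrm{KL}\le\chi^2$, the bound $p_G\ge\exp(-R^2/2)$, and the Lipschitz continuity of $G\mapsto p_G$ in Gaussian $L^2$.

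For the lower bound, note that $\mathbb E_GYY^\top=G+dI$. The statistic $\operatorname{tr}(Y^\top(G-\Gamma)Y)$ therefore has means differing by $|G-\Gamma|^2$ under the two laws. Its second moments are at most $C|G-\Gamma|^2$. By Cauchy–Schwarz, the squared Hellinger distance is at least $c|G-\Gamma|^2$, and hence so is the KL divergence.

Next let $G=XX^\top$ and $D_Xh=hX^\top+Xh^\top$. The Fisher information $\mathcal I_X=I-\bar J(X;G)$ satisfies
$$
\langle h,\mathcal I_Xh\rangle=\mathcal A_G[D_Xh,D_Xh],\qquad
\mathcal A_G[S,S]=\operatorname{Var}_G\langle\nabla\varphi(Y^\top GY),Y^\top SY\rangle .
$$
On matrices of rank $O(d)$, the bilinear form $\mathcal A_G$ is bounded and Lipschitz in $G$, by Appendix A.1.

For $S=D_Xh$, the score in direction $h$ has covariance $|S|^2$ with $\operatorname{tr}(Y^\top SY)$, whose variance is at most $C|S|^2$. Cauchy–Schwarz then gives the lower bound in
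$$
\langle h,\mathcal I_Xh\rangle\asymp|D_Xh|^2. \tag{4}
$$
Finally,
$$
\bar J(X;\Gamma)=I-\mathcal I_X+\Xi(X,\Gamma),\qquad
\Xi(X,\Gamma)=\int_0^1\partial_\Gamma\bar J(X;G+s(\Gamma-G))[\Gamma-G]\,ds, \tag{5}
$$
and $\|\Xi(X,\Gamma)\|\le C|\Gamma-G|$.

### A.4 Proof of Lemma 2

Let $U$ be the column space of $X$ and put $\Delta=G_*-G$. We bound the two blocks of $(T-I)P$ separately.

**The block within $U$.** The projected observation $PY$ follows a Procrustes model with truth $\Gamma=PG_*P$. Since $\dim U\le d$, every positive-semidefinite matrix on $U$ is a valid parameter. The gradient of $\ell(\cdot;\Gamma)$ on $U$ therefore vanishes at $\Gamma$. This follows from maximality when $\Gamma$ is definite on $U$, and from continuity otherwise.

By Lemma 1, the negative Hessian at $G'$ in direction $S$ is the expectation of the nonnegative function
$$
-\nabla^2\varphi(Y^\top G'Y)[Y^\top SY,Y^\top SY].
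$$
If the expectation vanishes, this function vanishes for all $Y$. Take $Y=tye_1^\top$, divide by $t^4$, and let $t\to0$. The number $\nabla^2\varphi(0)[e_1e_1^\top,e_1e_1^\top]$ is a positive multiple of the fourth cumulant of $O_{11}$, which is $3/(d(d+2))-3/d^2<0$. Thus $y^\top Sy=0$ for all $y$, and $S=0$.

Compactness now gives uniform strong concavity on the relevant bounded set. Therefore
$$
|P(T-I)P|\ge c|P\Delta P|.
$$

**The block across $U$.** For $w\perp U$, independence of $Y^\top w$ and $PY$ gives
$$
PTw=2\,\mathbb E[PY\nabla\varphi(Y^\top GY)]\,x,\qquad P\Delta w=PX_*x,\qquad x=X_*^\top w .
$$
By homogeneity, it suffices to compare these expressions for a unit vector $x$. For bounded $a\in U$, define
$$
Y_a=ax^\top+PX_*(I-xx^\top)+PZ,\qquad \zeta(a)=2\,\mathbb E[Y_a\nabla\varphi(Y_a^\top GY_a)]\,x .
$$
We must show $|\zeta(a)|\ge c|a|$ at $a=PX_*x$.

The law of $Y_0$ is invariant under right multiplication by $I-2xx^\top$, so $\zeta(0)=0$. Differentiation gives
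$$
D\zeta(a)b=2\,\mathbb E[x^\top\nabla\varphi\,x]\,b+O(|Gb|),
$$
where the scalar coefficient is at least $c$. Hence $|\zeta(a)|\ge c|a|-C|Ga|$.

Also, $G\zeta(a)$ is the gradient of $a\mapsto\mathbb E\Phi(X^\top Y_a)$, whose Hessian is at least $cG$ by (2). Thus
$$
\langle Ga,\zeta(a)\rangle\ge c\langle a,Ga\rangle\ge c|Ga|^2,
$$
so $|\zeta(a)|\ge c|Ga|$. The two lower bounds together give $|\zeta(a)|\ge c|a|$. Summing squares over an orthonormal basis of $U^\perp$ completes the proof. ∎

## B Sample estimates without logarithmic loss

We prove Lemma 3, writing $\mathbb E_n$ for the empirical mean. Bernstein's inequality on a net of the sphere gives
$$
\|\mathbb E_nYY^\top\|\le d+R_0^2+1
$$
with probability at least $1-\delta/6$. Since $|\nabla\Phi|\le\sqrt d$, it follows that $|M(X)|\le R$. Also $\|Y_i\|\le C\sqrt n$ for every $i$. Boundedness of $\nabla^3\Phi$ then gives the Lipschitz bound on $J$.

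**A uniform bound.** Let $f$ be a bounded function with values in quadratic forms, satisfying
$$
\|f(a)-f(a')\|\le C|a-a'|(1+|a|+|a'|).
$$
For matrices $A,V$ with $m$ rows and at most $2d$ columns, set $g_{A,V}(Y)=f(A^\top Y)[V^\top Y,V^\top Y]$. We claim that, outside a further event of probability $\delta/6$,
$$
\sup_{|A|\le R,\ |V|=1}|(\mathbb E_n-\mathbb E)g_{A,V}|\le C\varepsilon. \tag{6}
$$

Since $g$ is quadratic in $V$, we may restrict $V$ to a $1/4$-net. For $A$, take $2^{-k}$-nets with $0\le k\le k_*=\lceil2\log_2(1/\varepsilon)\rceil$. Their log-cardinalities are at most $Cm(k+1)$.

An increment $W$ between neighboring net points at levels $k-1$ and $k$ satisfies $\mathbb EW^2\le C4^{-k}$ and $|W|\le C|V^\top Y|^2$. Cauchy–Schwarz gives $\mathbb E|W|^p\le2^{-k}C^pp!$ for $p\ge2$. By Bernstein's inequality and a union bound, all these increments have deviation at most
$$
C\{2^{-k/2}\sqrt{k+1}\,\varepsilon+(k+1)\varepsilon^2\}.
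$$
The coarsest level contributes $C\varepsilon$. The sum is at most $C\varepsilon+Ck_*^2\varepsilon^2\le C\varepsilon$.

It remains to treat $|A-A'|\le\varepsilon^2$. In that case
$$
|g_{A,V}-g_{A',V}|\le\frac C\varepsilon|(A-A')^\top Y|(1+|A^\top Y|+|A'^\top Y|)+C|V^\top Y|^2\mathbf 1\{|V^\top Y|^2>1/\varepsilon\}.
$$
The first term has empirical and population means at most $C\varepsilon$, by Cauchy–Schwarz. The second has population mean at most $C\varepsilon$, by its fourth moment. Bernstein's inequality on the net of $V$ gives the same bound for its empirical mean. This proves (6).

**Consequences.** Apply (6) with $f=\nabla^2\Phi$ and with $f(a)=\nabla\varphi(a^\top a)$. Together with $\bar J\succeq cI$, this proves part (i).

The second application also bounds $T_n-T$ along the segment from $XX^\top$ to $G_*$, whose elements have rank at most $2d$. Integrating along that segment gives
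$$
L_n(X_*)-L_n(X)=\mathrm{KL}(p_{G_*}\|p_{XX^\top})+O(\varepsilon\,e(X)).
$$
Equation (3) yields the first part of (1). For the second part, $L_n(X)+|X|^2/2$ is convex with gradient $M(X)$. Its tangent inequality at $X$, evaluated at $M(X)$, gives
$$
L_n(M(X))-L_n(X)\ge\tfrac12|M(X)-X|^2 .
$$
This proves Lemma 3. ∎

We record two facts for repeated use. Lemma 3, (4) and (5) give
$$
\langle h,J(X)h\rangle\le(1+CE(X))|h|^2-c|D_Xh|^2. \tag{7}
$$
For $X'=X+h$ and $0\le s\le1$,
$$
(X+sh)(X+sh)^\top=(1-s)XX^\top+sX'X'^\top-s(1-s)hh^\top. \tag{8}
$$

## C Products of Jacobians

Throughout this appendix, $\eta$ is sufficiently small and $A_0$ is sufficiently large in terms of $\eta$. The constants in Lemmas 4–6 do not depend on these two choices.

### C.1 Rounding a slow point

**Lemma 4.** *Let $X$ be $\mu$-slow, with $\mu\ge A_0\varepsilon$. There are a matrix $\Gamma$ with the spectrum of $G_*$, an orthogonal projector $P$ commuting with $\Gamma$, and $W\in\mathbb B$ with $WW^\top=\Gamma P$, such that*
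$$
|X-W|\le C\eta^{1/3}\sqrt\mu,\qquad |XX^\top-WW^\top|+|\Gamma-G_*|\le C\eta^{2/3}\mu .
$$
*Some eigenvalue of $G_*$ is comparable to $\mu$. The operator $\bar J(W;\Gamma)$ has an eigenvalue at least $1+c\mu$, and at most $d^2$ eigenvalues above one. For fixed $G_*$, it has at most $2^d$ possible spectra.*

*Proof.* Put $G=XX^\top$ and $\theta=\eta^{2/3}$. Let $P$ project onto the eigenvectors of $G$ with eigenvalues above $\theta\mu$. Slowness gives $|(T_n(G)-I)P|\le\theta\mu$. Replacing $T_n(G)$ by $T(GP)$ costs at most $C(\varepsilon+\theta\mu)\le C\theta\mu$. Lemma 2 therefore gives
$$
|(G_*-GP)P|\le C\theta\mu .
$$

Thus $G_*$ is within $C\theta\mu$ of $GP+(I-P)G_*(I-P)$. Choose an eigenbasis of the latter that contains the retained left singular vectors $u_i$ of $X$. Replace its ordered eigenvalues by those of $G_*$, and call the result $\Gamma$. By the Hoffman–Wielandt inequality, this changes the matrix by at most $C\theta\mu$. With the corresponding right singular vectors $v_i$, the matrix
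$$
W=\sum_i(u_i^\top\Gamma u_i)^{1/2}u_iv_i^\top
$$
satisfies the stated bounds.

Since $e(X)\asymp\mu$, we have $|\Gamma(I-P)|\asymp\mu$. Let $u$ be a top unit eigenvector of $\Gamma(I-P)$. Its eigenvalue is comparable to $\mu$ and belongs to the spectrum of $G_*$. Moreover, $\operatorname{rank}W<d$, so $Wv=0$ for some unit $v$.

Write $Y=X_\Gamma+Z$ with $X_\Gamma X_\Gamma^\top=\Gamma$. For any $h$,
$$
\langle h,\bar J(W;\Gamma)h\rangle=\mathbb E\operatorname{Var}_{\rm post}\langle h^\top Y,O\rangle,
$$
where the posterior depends only on $W^\top Y$.

Take $h=uv^\top$. The vector $O^\top v$ has posterior mean zero, by reflection along $v$. Its posterior second-moment matrix $S$ has trace one, and $\mathbb ES\succeq cI$ by (2). The vector $Y^\top u$ is independent of $W^\top Y$, with mean $x=X_\Gamma^\top u$ and identity covariance. The quadratic form therefore equals
$$
1+x^\top(\mathbb ES)x\ge1+c\mu .
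$$

If the columns of $h$ are orthogonal to the range of $\Gamma$, the same independence bounds the form by $\mathbb E\,\mathbb E_{\rm post}\langle Z,hO\rangle^2=|h|^2$. These $h$ form a subspace of codimension at most $d^2$. Finally, orthogonal invariance shows that the spectrum depends only on which nonzero eigenvalues of $G_*$ are retained. ∎

### C.2 Freezing the Jacobian over one window

**Lemma 5.** *Let $0<\mu\le C$, $N=\lceil1/\mu\rceil$ and $\varepsilon/\mu\le\omega\le1$. Let $W\in\mathbb B$ and an admissible $\Gamma$ satisfy $|\Gamma-WW^\top|\le C\mu$ and $|\Gamma-G_*|\le\omega\mu$. Suppose each of $J_1,\dots,J_N$ is an average of Jacobians $J(X)$ over points $X\in\mathbb B$ with*
$$
|X-W|\le\omega\sqrt\mu,\qquad|XX^\top-WW^\top|\le\omega\mu .
$$
*Then $\|J_N\cdots J_1-\bar J(W;\Gamma)^N\|\le C\omega$.*

*Proof.* Write $\bar J=\bar J(W;\Gamma)$. For the points $X$ in question, the integral formula (5) and smoothness give
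$$
\|\Xi(X,G_*)-\Xi(W,\Gamma)\|\le C\omega\mu .
$$
Also $\|D_X-D_W\|\le2\omega\sqrt\mu$, and the two forms $\mathcal A$ differ by at most $C\omega\mu$. Adding the sampling error and averaging, we obtain
$$
|\langle y,(J_t-\bar J)x\rangle|\le C\omega\mu|x||y|+C\omega\sqrt\mu\,(|D_Wx||y|+|x||D_Wy|). \tag{9}
$$

Each $H\in\{J_1,\dots,J_N,\bar J\}$ is positive semidefinite. By (4), (5) and (7), it satisfies $\langle x,Hx\rangle\le(1+C\mu)|x|^2-c|D_Wx|^2$. Consequently,
$$
|Hx|^2\le\|H\|\langle x,Hx\rangle\le(1+C\mu)^2|x|^2-c|D_Wx|^2 .
$$
For unit $x,y$, put $x_t=J_{t-1}\cdots J_1x$ and $y_t=\bar J^{N-t}y$. The last inequality gives $|x_t|,|y_t|\le C$ and, after telescoping,
$$
\sum_t(|D_Wx_t|^2+|D_Wy_t|^2)\le C .
$$
Now
$$
\langle y,(J_N\cdots J_1-\bar J^N)x\rangle=\sum_t\langle y_t,(J_t-\bar J)x_t\rangle .
$$
By (9) and Cauchy–Schwarz, this is at most $C\omega(\mu N+\sqrt{\mu N})\le C\omega$. ∎

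### C.3 Tracing a direction back to the start

The bound $J\succeq cI$ allows a loss exponential in $t$. For directions that barely change the Gram matrix, the next lemma replaces $t$ by $\tau_t+\log n$.

**Lemma 6.** *Fix a constant $C'$. Suppose a unit $x$ satisfies $|D_{X_t}x|^2\le C'E_t$ and $\langle\xi,x\rangle\ge|\xi|/2$. Then*
$$
|J(X_0)\cdots J(X_{t-1})\xi|\ge\exp\{-C(\tau_t+\log n)\}\,|\xi| .
$$

*Proof.* Fix a large constant $K\ge C'$.

*Choice of windows.* Call a power of two $N$ good if $G_*$ has no eigenvalue in $[1/(KN),K/N]$. At most $d(2\log_2K+1)$ powers are not good. For a time $s$, let $N'(s)$ be the largest integer in $[0,s]$ with $N'E_{s-N'}\le1/K$. Since $E_s$ is nonincreasing, $N'(s)$ is nondecreasing. Maximality gives
$$
E_r>\frac1{K(N'(s)+1)}\qquad\text{for }0\le r<s-N'(s). \tag{10}
$$

Starting from $s=t$, choose the largest good $N\le N'(s)$, remove the window $[s-N,s)$, and repeat. Stop when there is no such $N$. For a constant $C_K$, each window has $N'(s)\le C_KN$, and $N'(s)\le C_K$ at the stopping time.

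The window lengths do not increase as we move backward. They take $O(\log n)$ values, because $E_s\ge cn^{-1/2}$. By (10), all but boundedly many windows of each length contribute at least a positive constant to $\tau_t$. There are therefore $O(\tau_t+\log n)$ windows. Likewise, only $O(\tau_t+1)$ steps remain at the stopping time, and $J\succeq cI$ handles those steps. It suffices to show that each window costs at most a factor of four.

*One window.* Put $\mu=1/N$ and $W=X_s$. By (1) and Cauchy–Schwarz, every iterate in the window is within
$$
\sqrt{2N}\,E_{s-N}\le\sqrt{2\mu}/K
$$
of $W$. Its Gram error and $\varepsilon$ are at most $C\mu/K$. Lemma 5, with $\Gamma=WW^\top$, shows that the window product is within $C/K$ of $(I-\mathcal I_W)^N$.

In singular-vector coordinates, the nonzero eigenvalues of $D_W^*D_W$ have the form $2(\lambda_i+\lambda_j)$, where the $\lambda_i$ are eigenvalues of $WW^\top$. Since $N$ is good, (4) and the min–max principle show that each eigenvalue of $\mathcal I_W$ is either at most $C\mu/K$ or at least $cK\mu$. All lie in $[0,1]$. The window product is thus within $C/K$ of the spectral projector $\Pi$ for the first group.

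We maintain the following invariant: some unit $x$ has $\langle\xi,x\rangle\ge|\xi|/2$ and $|D_{X_s}x|^2\le1/N$. It holds initially because $K\ge C'$.

The invariant gives $|(I-\Pi)x|^2\le C/K$, and hence $|\Pi\xi|\ge|\xi|/3$. The propagated vector $\xi'=\Pi\xi+O(|\xi|/K)$ therefore has norm at least $|\xi|/4$. For $x'=\Pi\xi/|\Pi\xi|$, we have $\langle\xi',x'\rangle\ge|\xi'|/2$ and
$$
|D_{X_{s-N}}x'|\le C\sqrt{\mu/K}+C\sqrt\mu/K\le\sqrt\mu .
$$
The next window is no longer than this one, so the invariant persists. ∎

## D From one escape to the global rate

### D.1 Proof of Proposition 1

Write $\mathcal S=\mathcal S(\mu,t_0,b)$, fix $X_0\in\mathcal S$, and put $t_j=t_0+jN$. Let $\kappa=\sqrt\eta$ and $\omega=C\eta^{1/3}$.

*1. Nearby slow points have nearby Gram matrices.* Suppose $X$ and $X'=X+h$ are $\mu$-slow and $|h|\le C\kappa\sqrt\mu$. By (8), $E\le C\mu$ on their segment. Integrate (7) along it and use $\int_0^1D_{X+sh}h\,ds=X'X'^\top-XX^\top$. This gives
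$$
c|X'X'^\top-XX^\top|^2\le C\mu|h|^2+2\eta\mu^{3/2}|h|\le C\kappa^2\mu^2. \tag{11}
$$
A slow trajectory moves at most $C\eta\sqrt\mu$ during a window, so (11) applies throughout each window.

*2. A common spectral gap.* Round $X_{t_j}$ to $(W_j,\Gamma_j)$ by Lemma 4, and set $H_j=\bar J(W_j;\Gamma_j)^N$. Lemma 5 places both $H_j$ and $H_{j+1}$ within $C\omega$ of $J(X_{t_{j+1}})^N$. Thus $\|H_{j+1}-H_j\|\le C\omega$.

Each $H_j$ is positive semidefinite, has norm at most $C$, and has an eigenvalue at least $1+c$. Together, the $H_j$ have at most $d^22^d$ distinct eigenvalues above one. Hence some interval $(\alpha,\alpha')\subset(1,1+c)$, of length bounded below by a constant, avoids all their spectra. Let $\Pi_j\ne0$ be the spectral projector of $H_j$ for $[\alpha',\infty)$. The Davis–Kahan theorem gives $\|\Pi_{j+1}-\Pi_j\|\le C\omega$.

Consider any sequence $z_{j+1}=F_jz_j$ with $\|F_j-H_j\|\le C\omega$. Put $u_j=|\Pi_jz_j|$ and $w_j=|(I-\Pi_j)z_j|$. Then
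$$
u_{j+1}\ge\alpha'u_j-C\omega(u_j+w_j),\qquad w_{j+1}\le\alpha w_j+C\omega(u_j+w_j).
$$
Let $\beta<\beta'$ divide $(\alpha,\alpha')$ into thirds. For sufficiently small $\eta$,
$$
\begin{aligned}
u_j\ge w_j&\ \Longrightarrow\ u_{j+1}\ge\beta'u_j\ge w_{j+1},\\
u_j<w_j&\ \Longrightarrow\ w_{j+1}\le\beta w_j .
\end{aligned} \tag{12}
$$
The same statements hold for the transposed maps in reverse order.

*3. The derivative with respect to the start is large.* Let $k=C_1b$, for a large integer $C_1$, and put $F=J(X_{t_k-1})\cdots J(X_0)$. Propagate a unit vector in the range of $\Pi_k$ backward to time $t_0$. By Lemma 5 and (12), the resulting $\xi$ satisfies
$$
|\Pi_0\xi|\ge\max\{\beta'^k,\ |\xi|/\sqrt2\}.
$$
The unit vector $x=\Pi_0\xi/|\Pi_0\xi|$ has $\langle x,\bar J(W_0;\Gamma_0)x\rangle\ge1$. Equations (4) and (5) give $|D_{W_0}x|^2\le C\mu$, and hence $|D_{X_{t_0}}x|^2\le C\mu$. Lemma 6 yields
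$$
\|F\|\ge\beta'^k\exp(-Cb), \tag{13}
$$
with $C$ independent of $C_1$.

*4. A perturbed start rarely belongs to $\mathcal S$.* Let $h_0$ have independent $N(0,r^2)$ entries, where $r=\exp(-C_2b)$. Gaussian anticoncentration and Markov's inequality show that, with probability at least $1-C\exp(-2b)$,
$$
|Fh_0|\ge r\exp(-2b)\|F\|,\qquad |h_0|\le r\exp(2b). \tag{14}
$$
Suppose that (14) holds and $X_0+h_0\in\mathcal S$. We derive a contradiction.

Let $h_t$ be the difference of the two trajectories. While $|h_t|\le\varepsilon$, equation (7) and the Lipschitz bound on $J$ give
$$
|h_{t+1}|\le(1+CE_t)|h_t|,\qquad|h_{t+1}-J(X_t)h_t|\le C\sqrt n\,|h_t|^2 .
$$
Here $\tau_{t_k}\le C(1+C_1)b$, $t_k\le\sqrt n\,\tau_{t_k}$ and $n\le\exp b$. Choose $C_2$ large in terms of $C_1$. Then $|h_t|\le\min\{\varepsilon,\kappa\sqrt\mu\}$ for $t\le t_k$, and
$$
|h_{t_k}-Fh_0|\le C\sqrt n\,t_k\exp(C\tau_{t_k})|h_0|^2\le\tfrac12|Fh_0| .
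$$
Consequently, with $C$ independent of $C_1$ and $C_2$,
$$
|h_{t_0}|\le r\exp(Cb),\qquad|h_{t_k}|\ge r\beta'^k\exp(-Cb). \tag{15}
$$

Set $z_j=h_{t_j}$. At each step, $h_t$ is multiplied by the average Jacobian on the segment joining the trajectories. Whenever $|z_j|\le\kappa\sqrt\mu$, equations (8) and (11) allow us to apply Lemma 5 to these averages. Thus (12) applies to $z_j$.

If $u_j<w_j$ for every $j\le k$, then $|z_k|\le\sqrt2\,\beta^k|z_0|$. This contradicts (15) when $C_1$ is large. The condition $u_j\ge w_j$ persists once it holds, so $u_k\ge w_k$.

Now suppose $j\ge k$, $u_j\ge w_j$ and $|z_j|\le\kappa\sqrt\mu$. Expansion, together with the slowness of both trajectories, gives
$$
c|z_j|\le(\alpha'-1)u_j-C\omega|z_j|\le|z_{j+1}-z_j|\le C\eta\sqrt\mu .
$$
Therefore $|z_{j+1}|\le C\eta\sqrt\mu\le\kappa\sqrt\mu$, and the induction continues while both trajectories are slow. By (12) and (15),
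$$
r\beta'^j\exp(-Cb)\le|z_j|\le\kappa\sqrt\mu\qquad\text{for }k\le j\le C_*b .
$$
This is impossible for a sufficiently large integer $C_*$. We have proved that
$$
\mathbb P\{X+h_0\in\mathcal S\}\le C\exp(-2b)\qquad\text{for every }X\in\mathcal S. \tag{16}
$$

*5. The volume of $\mathcal S$.* Let $v$ be the volume of the initialization ball. Let $f$ be the convolution of $\mathbf 1_{\mathcal S}$ with the density of $N(0,r^2I/2)$. The ball of radius $\rho(1+1/(md))$ has volume at most $3v$. It carries at least half the mass of $f$, since $r\le\rho(md)^{-3/2}$. Cauchy–Schwarz and (16) give
$$
\frac{\operatorname{vol}(\mathcal S)^2}{12v}\le\int f^2=\int_{\mathcal S}\mathbb P\{X+h_0\in\mathcal S\}\,dX\le C\exp(-2b)\operatorname{vol}(\mathcal S).
$$
Thus $\operatorname{vol}(\mathcal S)/v\le C\exp(-2b)$. ∎

### D.2 Proof of Theorem 1

Consider the $O(\log n)$ dyadic scales $\mu$ with $A_0\varepsilon\le\mu\le\sup_{\mathbb B}E$. The set $\mathcal S(\mu,t_0,b)$ is empty unless $t_0\le b/\mu\le b\sqrt n$. Take a union bound over these scales, all $t_0$, and all integers $b\ge b_0=\lceil C\Lambda\rceil$. By Proposition 1, with probability at least $1-\delta/2$ the start belongs to none of these sets. Assume this event.

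Call the interval of times with $\mu\le E_t<2\mu$ the stage at scale $\mu$. Write $V_t=X_{t+1}-X_t=\nabla L_n(X_t)$.

**Stages without slow points.** Here $|V_t|>\eta\mu^{3/2}$ at every step. By (1), the stage lasts at most $C/\mu$ steps and adds at most $C$ to $\tau_t$.

**Stages with slow points.** By Lemma 4, there are only boundedly many such stages. Within one of them, (1), (7) and (8) give
$$
|V_{t+1}|\le(1+C\mu)|V_t|. \tag{17}
$$
Let $s_0$ be its first time. Given $s_l$, put $t_0=s_l+N$ and $b=\lceil\tau_{t_0}\rceil+b_0$. Since $X_0\notin\mathcal S(\mu,t_0,b)$, there is a time $s_{l+1}\in[t_0,t_0+C_*bN]$ at which the iterate is not $\mu$-slow. Moreover,
$$
\tau_{s_{l+1}}+\Lambda\le C(\tau_{s_l}+\Lambda).
$$

Either the stage has ended by time $s_{l+1}$, or $|V_{s_{l+1}}|>\eta\mu^{3/2}$. In the second case, (17) shows that each of the preceding $N$ steps has length at least $c\mu^{3/2}$. By (1), $E_t^2$ then falls by at least $c\mu^2$ between $s_l$ and $s_{l+1}$. This can happen only boundedly many times, because $E_{s_0}^2<4\mu^2$. The whole stage therefore multiplies $\tau_t+\Lambda$ by at most a constant.

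Combining the stages gives $\tau_t\le C\Lambda$ whenever $E_t\ge2A_0\varepsilon$. Since $E_t$ is nonincreasing, $tE_t\le\tau_t$. Hence
$$
E_t\le2A_0\varepsilon+C\Lambda/t\qquad\text{for all }t\ge1 .
$$
Lemma 3 completes the proof. ∎

## E The lower bound and the final linear phase

### E.1 Proof of Proposition 2

Let $a^2=c_1\sqrt{m/n}$, with $c_1$ small. For $m$ above a constant, choose $\exp(cm)$ unit vectors $u\in\mathbb R^m$ whose pairwise inner products have absolute value at most $1/2$. The signals $aue_1^\top$ are separated by at least $a^2$ in Gram distance and by at least $a$ in Procrustes distance.

By (3), their $n$-sample divergences are at most $Cna^4=Cc_1^2m$. Fano's inequality proves both claims. For bounded $m$, Le Cam's inequality applied to the signals $0$ and $aue_1^\top$ gives the same conclusion. ∎

### E.2 Proof of Proposition 3

A global maximizer $\widehat X$ exists because $L_n(X)\to-\infty$ as $|X|\to\infty$. It is fixed by $M$, so it lies in $\mathbb B$. Since $E(\widehat X)\le E(X_*)$, we have $e(\widehat X)\le C\varepsilon$.

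For any prescribed small $c_1$, Theorem 1 lets us choose the constants so that $E_t\le c_1\gamma$ for all $t\ge t_*$. Fix such a $t$, align $\widehat X$ optimally to $X_t$, and put $h=\widehat X-X_t$. Then $X_t^\top h$ is symmetric.

Lemma 5.4 of Tu et al. (2016) states that
$$
\operatorname{dist}(X,X')^2\le\frac{|XX^\top-X'X'^\top|^2}{2(\sqrt2-1)\,\sigma_d(X)^2},
$$
where $\sigma_d$ denotes the smallest singular value. Hence $|h|^2\le Cc_1^2\gamma$. By (8), every $X$ on the segment from $X_t$ to $\widehat X$ has $E(X)\le Cc_1\gamma$ and $\sigma_d(X)^2\ge\gamma/2$. The matrix $X^\top h$ remains symmetric there, so
$$
|D_Xh|^2=2|hX^\top|^2+2|X^\top h|^2\ge\gamma|h|^2 .
$$

For small $c_1$, equation (7) shows that $L_n$ is $c\gamma$-strongly concave along the segment. Consequently,
$$
c\gamma|h|^2\le L_n(\widehat X)-L_n(X_t)\le\frac C\gamma|\nabla L_n(X_t)|^2 .
$$
By (1), the likelihood gap contracts by a factor $1-c\gamma$ at each step. At time $t_*$ it is at most $E_{t_*}^2\le\gamma^2$. This proves the stated bound. The bound holds for every global maximizer, so all of them lie in one orbit. ∎
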